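# RELAY – A General Logarithmic-Communication Algorithm for Separate Adversaries in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a stochastic game may face a different adversary in each stage game, each of whom sees only the play in its own game. We ask whether these adversaries are together as strong as a single one, and how much they must communicate to become so. We prove three results. (1) In every finite game, an algorithm we call RELAY lets them hold the agent to within $\epsilon$ of the value while exchanging $O(\log T)$ bits in total during the first $T$ steps. (2) This rate is optimal. In some games of value almost 0, the agent's average reward can be driven to almost 1 unless the adversaries communicate $\Omega(\log T)$ times. This holds even if they share a clock and secret randomness, and send messages of unlimited length. (3) No communication is needed if the $\lambda$-discounted values converge at rate $o(\sqrt\lambda)$. The games in (2) converge at rate $O(\sqrt\lambda)$, so this threshold is sharp.

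**Keywords:** Stochastic Games, Average Reward, Teams, Communication Complexity, Mixing Time

## 1. Introduction

Brafman and Tennenholtz (2002) present their R-MAX algorithm in a model where an agent moves between stage games. They remark that its opponents in different stage games need not be the same entity, and they treat all opponents as a single adversary. For an agent who wants a worst-case guarantee, this is safe. We ask whether it is accurate. Can separate adversaries, each of whom sees only its own stage game, enforce what a single adversary can?

Whenever stationary policies are near-optimal, as in discounted or irreducible games, they can. In general average-reward games, however, near-optimal play must depend on the history (Blackwell and Ferguson, 1968). The policy of Mertens and Neyman (1981), which works in every finite game, keeps a running account of the rewards in *all* states. None of the separate adversaries can keep this account. To the best of our knowledge, it has not been asked whether a global account is needed, or whether each stage game can be played from its own history.

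We show that global information is needed, and we determine the rate at which it must be exchanged: $\Theta(\log T)$ bits in $T$ steps. With too little communication the adversaries can lose almost the whole range of rewards. The agent achieves this by usually probing one adversary, slowly and safely, and occasionally attacking all of them together. An adversary who does not consult the others cannot tell which of the two is happening. We also show that this can occur only in games whose values converge slowly, and we find the exact threshold.

The closest earlier work concerns memory. Hansen, Ibsen-Jensen and Neyman (2025) reduce the $O(T)$ memory states of the Mertens–Neyman policy to $O(\log T)$, and prove that bounded public memory fails in the Big Match. Their main theorem bounds the size of a memory that is available in every state, rather than how often its content must be transmitted. Their lower bound, like that of Blackwell and Ferguson, uses a game with one non-absorbing state, where no communication is needed. Our lower bound allows every adversary unlimited private memory.

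Several of our tools are not new. The counter used throughout is that of Blackwell and Ferguson (1968). Adapting a discount rate to past rewards is the idea of Mertens and Neyman (1981). Reporting in batches is standard in distributed monitoring (Cormode et al., 2008). Our lower-bound game builds on an example of Bewley and Kohlberg (1978), and the agent's policy resembles the questioning of isolated provers (Ben-Or et al., 1988). The silent protocol runs in each state a policy of the kind Kohlberg (1974) used for absorbing games.

Section 2 defines the model and Section 3 describes RELAY. Section 4 proves the three results, and Section 5 concludes.

## 2. Preliminaries

We first recall what we need about stochastic games, and then say what the adversaries know and how they communicate.

### 2.1 Stochastic Games

A fixed-sum stochastic game (SG) has $N$ states, each with finite action sets for the agent and the adversary. At step $t$, in state $s_t$, both choose actions simultaneously. The state and the joint action determine the agent's reward $r_t\in[0,1]$ and the distribution of $s_{t+1}$. The agent maximizes, and observes all states and past actions. We write $\bar r_T=\frac1T\sum_{t\le T}r_t$. Its expectation, when play starts at $s$ and the two sides follow $\pi$ and $\rho$, is $U(s,\pi,\rho,T)$.

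Let $v_\lambda(s)$ be the value for the discounted reward $\sum_t\lambda(1-\lambda)^{t-1}r_t$, and let $\|\cdot\|$ be the maximum norm. We use two classical results.

First (Shapley, 1953), $v_\lambda$ is the unique function such that, for each $s$, $v_\lambda(s)$ is the value of the matrix game with entries $\mathbb E[\lambda r+(1-\lambda)v_\lambda(s')]$, where $s'$ is the next state. Let $y_\lambda(s)$ be an optimal mixed action of the adversary in this matrix game. If it is played at step $t$, then, conditionally on the past and whatever the agent does,

$$\mathbb E[\lambda r_t+(1-\lambda)v_\lambda(s_{t+1})]\le v_\lambda(s_t).\tag{1}$$

Second (Bewley and Kohlberg, 1976), $v=\lim_{\lambda\to0}v_\lambda$ exists, and there are $C,\alpha>0$ such that

$$\|v_\lambda-v\|\le C\lambda^\alpha\qquad\text{for all }0<\lambda\le1.\tag{2}$$

Mertens and Neyman (1981) proved that $v$ is the value under the average-reward criterion.

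### 2.2 Assumptions, Communication and Optimality

**Definition 1** *A* team *has one member for each state. Member $s$ chooses the adversary's action at the steps played in $s$. At these steps, and only these, it observes the joint action and the next state. The members know the game and agree on a protocol in advance.*

We prove the upper bound in a weak model of communication and the lower bound in a strong one.

- **Notes.** The members have no clock and no shared randomness. When play moves from $s$ to $s'$, member $s$ may hand member $s'$ a string of bits. The receiver knows who sent it, and the agent may read it. A protocol that sends no notes is *silent*.
- **Meetings.** The members know the step number and share an unlimited random seed $\omega$, hidden from the agent. Before any step, any member may call a secret meeting, at which all members learn the entire history of play. We let $M(T)$ be the number of steps $t\le T$ preceded by a meeting.

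One meeting can simulate one note. In the meetings model we include all the team's coins in $\omega$, so each member's decisions are functions of $\omega$ and its observations.

**Definition 2** *A protocol $\rho$ is* $\epsilon$-optimal *if there is $T_\epsilon$ such that, for every initial state $s$ and agent policy $\pi$,*

$$U(s,\pi,\rho,T)\le v(s)+\epsilon\ \text{ for all }T\ge T_\epsilon,\qquad\text{and}\qquad \mathbb E[\limsup_T\bar r_T]\le v(s)+\epsilon .$$

These are the two guarantees that Mertens and Neyman obtain for a single adversary. The first is the adversary's analogue of a finite $\epsilon$-return mixing time. Our upper bounds provide both, and our lower bound applies to each separately.

It matters that one protocol serves all long horizons. The stationary policies $y_\lambda$ are silent, and the discounted reward is the following average of finite-horizon rewards:

$$\sum_{T\ge1}\lambda^2T(1-\lambda)^{T-1}\,\bar r_T.\tag{3}$$

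Hence $\liminf_T\inf_\rho U(s,\pi,\rho,T)\le v(s)$ for every $\pi$, even if $\rho$ ranges only over silent protocols. So splitting the adversary does not change the safety level as defined for R-MAX. Our question concerns what the other side can guarantee.

## 3. The RELAY Algorithm

All three of our constructions use the following device. An *$\eta$-counter*, where $0<\eta\le1$, starts at $c_1=m:=4/\eta$. On receiving an input $\xi_n\in[-1,2]$, it moves to $c_{n+1}=\max(m,c_n+\xi_n)$. Its *stake* is $z_n=c_n^{-2}$, and we write $Z_n=z_1+\dots+z_n$.

RELAY divides play into blocks. Block $n$ has a nominal length $\ell_n$ and a stake $z_n$, and the team plays as if the discount rate were $\lambda_n=z_n/\ell_n$. These numbers are computed from a growing list of *reports*, called the *record*.

**Input:** The game, and an error bound $0<\epsilon<1$.

**Initialize:** Let $\eta=1/\lceil25/\epsilon\rceil$ and $J=N/\eta$. Choose $\ell_*\ge J/\eta$ so large that the numbers

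$$\delta_n=C\big(\ell_*e^{\eta^2(n-1)}\big)^{-\alpha},\qquad n\ge1,$$

sum to at most $\eta/4$. Start an $\eta$-counter and set $\ell_1=\ell_*e^{2(m+1)^2}$. The record is empty.

**Repeat:** At step $t$, member $s_t$ does the following.

- **Compute and act.** Split the record into consecutive groups of $J$ reports. Suppose there are $n-1$ complete groups, with means $x_1,\dots,x_{n-1}$. The counter's inputs and the lengths are given by
$$\xi_i=x_i+6\eta,\qquad \ell_{i+1}=\ell_i\big(1+\eta(x_i+9\eta)\big).$$
If $\eta Z_{n-1}\ge1$, the team has *given up*: play a fixed action and skip the next item. Otherwise this step belongs to block $n$: play $y_{\lambda_n}(s_t)$.
- **Observe and update.** Discard any scores kept from earlier blocks. Add the *score* $g_t=v_{\lambda_n}(s_{t+1})-r_t$ to your private batch. If the batch now has $u_n=\lceil\ell_n/J\rceil$ scores, round their mean to the nearest multiple of $\eta$, append it to the record, and empty the batch.
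- **Hand over.** If $s_{t+1}\ne s_t$, send member $s_{t+1}$ the part of the record that you have not yet sent it, if there is any.

The notes that one member receives from another concatenate to a prefix of the record, and each member keeps the longest prefix it knows. By induction, the member whose turn it is always knows the whole record. Each report travels at most once between each ordered pair of members.

## 4. Optimality and Communication

We begin with the guarantee for RELAY.

**Theorem 3** *In every SG,* RELAY *is $\epsilon$-optimal. On every play and for every $T\ge2$, the first $T$ steps meet $O(\epsilon^{-2}\log T)$ blocks, and the notes sent in them contain $O(N^3\epsilon^{-3}\log(2/\epsilon)\log T)$ bits. The implied constants are absolute.*

The two updates in RELAY have different tasks. The length $\ell_n$ tracks the team's accumulated score. Since it stays positive, the average score over *steps* cannot be very negative. The counter forces the average score over *blocks* not to be very negative. This makes the lengths grow geometrically, so there are few blocks.

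**Lemma 4** *For every $\eta$-counter and every $n$:*

*(a) $1/c_{n+1}-1/c_n\le-z_n(\xi_n-\eta)$;*

*(b) $\sum_{i\le n}\xi_i\ge-(m+1)^2Z_n$.*

**Proof** Since $c_{n+1}\ge c_n+\xi_n>0$,

$$\frac1{c_n}-\frac1{c_{n+1}}\ge\frac1{c_n}-\frac1{c_n+\xi_n}=z_n\Big(\xi_n-\frac{\xi_n^2}{c_n+\xi_n}\Big).$$

The last fraction is at most $\max(4/m,1/(m-1))=\eta$, which gives (a). The number $c_{i+1}-c_i-\xi_i$ lies in $[0,1]$ and vanishes unless $c_i<m+1$. It is therefore at most $(m+1)^2z_i$. Summing, and using $c_{n+1}\ge c_1$, gives (b). ■

**Lemma 5** *Every length computed by* RELAY *satisfies $\ell_n\ge\ell_*e^{\eta^2(n-1)}$, and $\|v_{\lambda_n}-v\|\le\delta_n$. If block $n$ is played, it lasts between $\ell_n$ and $2\ell_n$ steps, and its total score $G_n$ satisfies $|G_n-\ell_nx_n|\le4\eta\ell_n$.*

**Proof** We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(1+9\eta)^2\le2$. Hence

$$\ln(\ell_{i+1}/\ell_i)\ge\eta(\xi_i+3\eta)-2\eta^2=\eta\xi_i+\eta^2 .$$

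The rule for giving up ensures $\eta Z_{n-1}\le2$. Lemma 4(b) then gives $\ln(\ell_n/\ell_1)\ge\eta^2(n-1)-2(m+1)^2$, which is the first claim. The second follows from (2) and $\lambda_n\le1/\ell_n$.

Block $n$ consists of $Ju_n$ steps whose scores are reported, and at most $Nu_n=\eta Ju_n$ steps whose scores are discarded. Since $\ell_n\ge J/\eta$, we have $\ell_n\le Ju_n\le(1+\eta)\ell_n$. This bounds the duration. Scores lie in $[-1,1]$, so discarding and rounding each cause an error of at most $\eta Ju_n$. Replacing $Ju_n$ by $\ell_n$ adds at most $\eta\ell_n$. The total is at most $4\eta\ell_n$. ■

**Lemma 6** *Against any agent policy there is a supermartingale $X_t$ with $X_1\le v(s_1)+\eta$ and $X_t\ge v(s_t)$, such that $X_t\ge1$ once the team has given up.*

**Proof** Let $\tau_n=\sum_{i\ge n}(\delta_i+\delta_{i+1})$. For a step $t$ in block $n$, let $P_t$ be the total score of the earlier steps of that block, and put

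$$X_t=v_{\lambda_n}(s_t)-\lambda_nP_t+\frac1{c_n}+\tau_n+\eta Z_{n-1}.$$

If the team gives up, evaluate this formula once more as though a new block were starting, and keep $X_t$ constant afterwards.

We have $X_1\le v(s_1)+1/m+2\sum_i\delta_i\le v(s_1)+\eta$. By Lemma 5, $\lambda_nP_t\le2z_n\le1/c_n$ and $v_{\lambda_n}+\tau_n\ge v$. So the formula is at least $v(s_t)+\eta Z_{n-1}$. As $0\le v\le1$, this gives both lower bounds.

Inequality (1) says that $\mathbb E[v_{\lambda_n}(s_{t+1})-\lambda_ng_t]\le v_{\lambda_n}(s_t)$. Thus the formula for block $n$ does not increase in conditional expectation over one step. If the block ends with this step, switching to the formula for block $n+1$ adds

$$\big[(v_{\lambda_{n+1}}-v_{\lambda_n})(s_{t+1})-\delta_n-\delta_{n+1}\big]+\lambda_nG_n+\Big(\frac1{c_{n+1}}-\frac1{c_n}\Big)+\eta z_n .$$

By Lemmas 4(a) and 5, this is at most $0+z_n(x_n+4\eta)-z_n(x_n+5\eta)+\eta z_n=0$. ■

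**Proof of Theorem 3** Put $g_t=0$ after the team gives up. By Lemmas 5 and 6, $r_t\le X_{t+1}+\eta-g_t$ at every step. Suppose $n-1$ blocks are completed in the first $T$ steps. Then $\sum_{i<n}\ell_i\le T$, and

$$\sum_{t\le T}g_t\ \ge\ \sum_{i<n}\ell_i(x_i-4\eta)-2\ell_n\ =\ \frac{\ell_n-\ell_1}\eta-13\eta\sum_{i<n}\ell_i-2\ell_n\ \ge\ -\frac{\ell_1}\eta-13\eta T .$$

Therefore, on every play,

$$\bar r_T\le\frac1T\sum_{t\le T}X_{t+1}+14\eta+\frac{\ell_1}{\eta T}.$$

Taking expectations gives $U\le v(s_1)+15\eta+\ell_1/(\eta T)$. A nonnegative supermartingale converges almost surely, and the mean of its limit is at most $X_1$. Hence also $\mathbb E[\limsup_T\bar r_T]\le v(s_1)+15\eta$. Since $15\eta<\epsilon$, RELAY is $\epsilon$-optimal.

If block $n\ge2$ starts by step $T$, then $T\ge\ell_{n-1}\ge e^{\eta^2(n-2)}$, so $n\le2+\eta^{-2}\ln T$. Each block produces $N/\eta$ reports of $O(\log(1/\eta))$ bits, and each report is sent at most $N^2$ times. ■

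The theorem also applies to a single adversary: every SG has an $\epsilon$-optimal policy that switches between stationary policies only $O(\epsilon^{-2}\log T)$ times in $T$ steps.

### 4.1 A Matching Lower Bound

**Theorem 7** *For every $0<\gamma<1$ there are an SG with $\|v_\lambda-v\|=O(\sqrt\lambda)$, an initial state $s$ with $v(s)<\gamma$, a constant $\kappa>0$, and an agent policy $\pi^*$, such that the following hold for every protocol $\rho$ with meetings.*

1. *If $\liminf_T\mathbb E_{\pi^*,\rho}[M(T)]/\ln T<\kappa$, then $\limsup_T\sup_\pi U(s,\pi,\rho,T)\ge1-\gamma$.*
2. *Under $\pi^*$ and $\rho$, with probability at least $1-\gamma$, either $\limsup_T\bar r_T\ge1-\gamma$ or $\liminf_TM(T)/\ln T\ge\kappa$.*

In this subsection we set

$$R=\lceil20/\gamma\rceil,\quad \eta=\frac1R,\quad K=\Big\lceil\frac{9}{\gamma^2\eta^3}\Big\rceil,\quad p=\frac\eta{K^2},\quad \kappa=\frac{\eta p}{\ln R}.$$

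**The game.** There are two absorbing states $0^*$ and $1^*$, with rewards 0 and 1, and the following other states.

- The *lobby* is the initial state and has reward 0. The agent chooses to remain there or to move to any one of $K$ *shops*.
- Each shop has reward 1, and each side chooses *stay* or *leave*. If both stay, play remains in the shop. If exactly one leaves, play moves to the *gate*. If both leave, play moves to $1^*$ with probability $\gamma^2$, and otherwise to the gate.
- The gate has reward 0, and again each side chooses *stay* or *leave*. If both stay, play remains at the gate. If exactly one leaves, play moves to the lobby. If both leave, play moves to $0^*$.

Thus the team takes a risk by cutting a shop visit short, and the agent takes a risk by hurrying through the gate.

**Lemma 8** *At every non-absorbing state, $v_\lambda=\gamma/(1+\gamma)+O(\sqrt\lambda)$.*

**Proof** Let $\lambda<1$. By symmetry all shops have the same discounted value $a>0$. The lobby has value $h=(1-\lambda)a$. The gate's value $b$ satisfies $b\le(1-\lambda)\max(b,h)$, so $b<h<a$. Shapley's equations are

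$$a=\lambda+(1-\lambda)\operatorname{val}\begin{pmatrix}a&b\\ b&b+\gamma^2(1-b)\end{pmatrix},\qquad b=(1-\lambda)\operatorname{val}\begin{pmatrix}b&h\\ h&0\end{pmatrix}.$$

Neither matrix has a saddle point. Put $\Delta=a-b$, $\Delta'=h-b$ and $\mu=\lambda/(1-\lambda)$. The formula for the value of a $2\times2$ game gives

$$\Delta^2/\mu=\gamma^2(1-a)^2+(1+\gamma^2)(1-a)\Delta,\qquad \Delta'^2/\mu=b^2+2b\Delta'.$$

Hence $\Delta'\le\Delta=O(\sqrt\lambda)$, and

$$\gamma(1-a)\le\Delta/\sqrt\mu\le\gamma(1-a)+\Delta/\gamma,\qquad b\le\Delta'/\sqrt\mu\le b+\Delta'.$$

Since $\Delta-\Delta'=\lambda a$, we obtain $\gamma(1-a)=a+O(\sqrt\lambda)$. ■

**The policy $\pi^*$.** The agent waits in the lobby for $T_0$ steps. Let $T_e=R^eT_0$. *Epoch* $e\ge1$ consists of steps $T_{e-1}+1,\dots,T_e$, and is *live* if play has not been absorbed when it begins. The agent keeps an $\eta$-counter, which receives one input after each live epoch. In a live epoch it sets

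$$L=\big\lceil c_e\sqrt{T_e/K}\,\big\rceil,\qquad \sigma=1+L+\lceil\eta L\rceil,\qquad n=\Big\lfloor\frac{T_e-T_{e-1}}{K\sigma}\Big\rfloor-1 .$$

We have $m\le c_e\le m+2e$, while $T_e$ grows geometrically. So we can fix $T_0$ large enough that, in every epoch and on every play,

$$\sigma\le(1+2\eta)L,\qquad 2K\sigma\le\eta T_e,\qquad L\le(1+\eta)c_e\sqrt{T_e/K}.$$

Then $Kn\sigma\ge(1-2\eta)T_e$. Writing $n/L=KnL/(KL^2)$ for the second pair of bounds, we get

$$(1-4\eta)T_e\le KnL\le T_e,\qquad z_e/2\le n/L\le z_e.\tag{4}$$

The epoch begins with $n$ rounds, each made of $K$ slots of $\sigma$ steps. Slot $i$ of each round is reserved for shop $i$. The agent secretly draws a *mode* for the whole epoch. With probability $p$ it *attacks*, and uses every slot. Otherwise it *tests* one uniformly chosen shop, and uses only the slots of that shop.

At the first step of a slot that it uses, the agent moves from the lobby to the corresponding shop. There it leaves with probability $\eta/L$ at each step, independently, and with certainty at the $L$th step. At the gate it leaves at a uniformly chosen step among the first $W$, unless the gate's member has left earlier. Here $W=\lceil\eta L\rceil$ in an attack and $W=(K-1)L$ in a test. It spends all remaining time in the lobby. Unless play is absorbed, it is back in time for its next slot and for the next epoch.

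An *ejection* is a step at which the member of a shop leaves. Let $d_e\in[0,1]$ be the number of ejections divided by $n$ if epoch $e$ is a test, and let $d_e=0$ if it is an attack. The counter's input is $\xi_e=2\eta-d_e$. This completes the description of $\pi^*$.

Fix a protocol. Let $\mathbb E_e$ denote expectation given $\omega$ and everything that precedes epoch $e$. For epochs that are not live we put $d_e=z_e=0$. Let $Z=\sum_ez_e$. We first show that the agent is rarely absorbed at $0^*$, and that ejections in tests are rare.

**Lemma 9** *We have $\mathbb EZ<\infty$, and play reaches $0^*$ with probability at most $\eta$. Moreover, $\sum_{e\le k}d_e\le2\eta k+(m+1)^2Z$ for all $k$.*

**Proof** At any step in a shop, given $\omega$, the mode and the past, the agent leaves with probability at least $\eta/L$. By (4), the conditional probability of reaching $1^*$ during a live epoch $e$ is thus at least

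$$\gamma^2(\eta/L)\,n\,\mathbb E_ed_e\ \ge\ \tfrac12\gamma^2\eta\, z_e\,\mathbb E_ed_e.$$

Absorption happens at most once, so $\mathbb E\sum_ez_ed_e\le2/(\gamma^2\eta)$. Summing Lemma 4(a) gives $\eta Z\le1/m+\sum_ez_ed_e$. Hence $\mathbb EZ\le3/(\gamma^2\eta^2)$.

Now consider a visit to the gate. Given $\omega$ and the past, the first step at which its member would leave, if the agent kept staying, is determined. This remains true with meetings, since they reveal only past play. The agent picks that step with probability at most $1/W$. So the conditional probability of reaching $0^*$ during a live epoch $e$ is at most

$$p\,\frac{Kn}{\eta L}+\frac n{(K-1)L}\le\frac{3z_e}K .$$

The total probability is at most $3\,\mathbb EZ/K\le\eta$. The last claim is Lemma 4(b). ■

Call a live epoch *broken* if play is absorbed during it, or if one of its steps is preceded by a meeting. Let $B_e$ be the indicator that epoch $e$ is live and broken, so that

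$$\sum_{e\le k}B_e\le M(T_k)+1.\tag{5}$$

Let $f_e=1-\bar r_{T_e}$ be the agent's shortfall at the end of epoch $e$. The main lemma says that a team which tolerates tests, and does not meet, also tolerates attacks.

**Lemma 10** *In a live epoch, $\ \mathbb E_e[f_e\mid\text{attack}]\le5\eta+2\,\mathbb E_ed_e+(2/p)\,\mathbb E_eB_e$.*

**Proof** Draw in advance, independently of the mode, the coins that the agent would use in each of the $Kn$ possible shop visits.

For each shop $i$ we define a *virtual run* of its member. The member starts with what it knows at the beginning of the epoch. It is visited in each of its $n$ slots by an agent using these coins. No meeting takes place, and every visit ends with a move to the gate. (If the protocol is undefined on such observations, extend it arbitrarily.) Let $Y_i$ be the fraction of these visits that end in an ejection, and let $Y=\frac1K\sum_iY_i$. Given $\omega$ and the past, the $Y_i$ depend only on the coins. They are therefore independent of the mode.

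Suppose the epoch is not broken, and the mode is either an attack or a test of shop $i$. By induction on the steps, member $i$ makes exactly the observations of its virtual run, at the same times, and takes the same actions. In particular, $Y_i\le d_e+B_e$ in any test of shop $i$. Since tests have probability at least $1/2$,

$$\mathbb E_eY\le\mathbb E_e[d_e+B_e\mid\text{test}]\le2\,\mathbb E_e[d_e+B_e].\tag{6}$$

Let $Q$ be the fraction of the $Kn$ visits whose coins tell the agent to leave before the $L$th step. It too is independent of the mode, and $\mathbb E_eQ\le\eta$. In an attack that is not broken, at least $Kn(1-Y-Q)$ visits last $L$ steps, and each of these steps pays 1. By (4), every attack therefore satisfies

$$f_e\le4\eta+Y+Q+B_e.$$

Take expectations given an attack, and use (6), $\mathbb E_e[B_e\mid\text{attack}]\le\mathbb E_eB_e/p$ and $2\le1/p$. ■

**Proof of Theorem 7** Lemma 8 gives the claims about the value. We also use the following observation. If $F$ is nondecreasing and $\liminf_TF(T)/\ln T<\kappa$, then

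$$F(T_k)\le\eta pk+O(1)\quad\text{for infinitely many }k.\tag{7}$$

Indeed, if $F(T)<\kappa\ln T$ and $T_k\le T<T_{k+1}$, then $F(T_k)<\kappa\ln T_{k+1}$.

*Part 1.* Let $\pi^e$ be the policy that follows $\pi^*$, except that it attacks in epoch $e$ whenever that epoch is live. If play reaches $1^*$ before epoch $e$, then $f_e\le\eta$. Lemmas 9 and 10 therefore give

$$1-U(s,\pi^e,\rho,T_e)\le7\eta+2\,\mathbb Ed_e+(2/p)\,\mathbb EB_e,$$

where the expectations on the right are under $\pi^*$. By Lemma 9 and (5), the average of the right side over $e\le k$ is at most

$$11\eta+\frac{2\,\mathbb EM(T_k)}{pk}+O(1/k).$$

By (7), this is at most $13\eta+o(1)$ for infinitely many $k$. Hence $\limsup_eU(s,\pi^e,\rho,T_e)\ge1-13\eta\ge1-\gamma$.

*Part 2.* Let $I_e$ be the indicator that epoch $e$ is live and is an attack. By Lemma 10, $\mathbb E_e[I_ef_e-2pd_e-2B_e]\le5\eta p$. The strong law for bounded martingale differences, together with Lemma 9 and (5), shows that almost surely

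$$\sum_{e\le k}I_ef_e\le9\eta pk+2M(T_k)+o(k).$$

Consider the event that play is never absorbed and $\liminf_TM(T)/\ln T<\kappa$. On this event $\sum_{e\le k}I_e=pk+o(k)$ almost surely. By (7), the mean of $f_e$ over the attacks among the first $k$ epochs is at most $11\eta+o(1)$ for infinitely many $k$. So $\limsup_T\bar r_T\ge1-11\eta$. If play reaches $1^*$, then $\bar r_T\to1$. Up to a null set, the stated alternative can thus fail only if play reaches $0^*$, which has probability at most $\eta\le\gamma$. ■

### 4.2 Fast-Converging Games

The games just constructed converge at rate $O(\sqrt\lambda)$. At any rate faster than $\sqrt\lambda$, communication is unnecessary.

**Theorem 11** *If $\|v_\lambda-v\|=o(\sqrt\lambda)$, then for every $0<\epsilon<1$ the team has a silent $\epsilon$-optimal protocol.*

By (3), the hypothesis holds whenever each player has a policy that guarantees $v(s)$ to within $o(T^{-1/2})$ over $T$ steps, from every state $s$. In other words, it holds when both players have optimal policies whose $\epsilon$-return mixing time, measured against $v(s)$, is $o(1/\epsilon^2)$. It also holds in the Big Match, so it does not imply that stationary policies suffice.

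**Proof** For a given $\lambda$, put $w=v_\lambda-v$ and $\delta=\lambda+2\|w\|$. By hypothesis, $\delta^2=o(\lambda)$. To a step from $s$ to $s'$ with reward $r$, assign the number

$$d=\lambda\big(r-v_\lambda(s')\big)+w(s')-w(s),\qquad|d|\le\delta .$$

Member $s$ can compute it. Let $A_s$ and $D_s$ be the matrices, indexed by joint actions at $s$, of the expectations of $v(s')-v(s)$ and of $d$. Inequality (1) says that $(A_s+D_s)y_\lambda(s)\le0$ in every coordinate. Hence $A_sy_\lambda(s)\le\delta$.

Letting $\lambda\to0$ shows that the polytope of mixed actions $y$ with $A_sy\le0$ is nonempty. By the error bound of Hoffman (1952), there is a constant $H$, depending only on the game, such that every mixed action with $A_sy\le\delta$ is within $\ell_1$-distance $H\delta$ of this polytope. Choose $y^0(s)$ in the polytope within that distance of $y_\lambda(s)$. For $0\le z\le1$, let $y^z=(1-z)y^0+zy_\lambda$. Then

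$$(A_s+zD_s)y^z=(1-z)A_sy^0+z(A_s+D_s)y_\lambda+zD_s(y^z-y_\lambda)\le zH\delta^2.\tag{8}$$

Let $\epsilon'=\epsilon/(N+5)$. Fix $\lambda$ so small that $\delta\le\epsilon'$ and $H\delta^2\le\eta:=\epsilon'\lambda$.

The protocol is as follows. Each member keeps its own $\eta$-counter. When visited at step $t$, it plays $y^{z_t}$, where $z_t$ is its current stake, and then gives its counter the input $3\eta-d_t$. This input lies in $[-1,2]$.

Let $X_t$ be $v(s_t)$ plus the sum of the reciprocals of the $N$ counters. By (8) and Lemma 4(a), conditionally on the past,

$$\mathbb E[X_{t+1}-X_t]\le z_t(\eta-\mathbb Ed_t)-z_t(2\eta-\mathbb Ed_t)=-\eta z_t .$$

So $X_t$ is a nonnegative supermartingale with $X_1\le v(s_1)+N\epsilon'$, and $Z=\sum_tz_t$ satisfies $\mathbb EZ\le X_1/\eta$.

Summing Lemma 4(b) over the members gives $\sum_{t\le T}d_t\le3\eta T+(m+1)^2Z$. In this sum the terms involving $w$ telescope, and $v_\lambda(s_{t+1})\le X_{t+1}+\epsilon'$. Dividing by $\lambda T$, we obtain

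$$\bar r_T\le\frac1T\sum_{t\le T}X_{t+1}+4\epsilon'+\frac{1+(m+1)^2Z}{\lambda T}.$$

The last term tends to 0 almost surely, and also in expectation, uniformly over agent policies. Since $(N+4)\epsilon'<\epsilon$, both guarantees follow as in the proof of Theorem 3. ■

## 5. Conclusion

Separate adversaries in the stage games can be far weaker than a single adversary. A logarithmic number of bits, passed only along the path of play, always restores their full strength, and no smaller order of communication does so in general. The difficulty arises only in games whose discounted values converge no faster than $\sqrt\lambda$. By exchanging the roles of the players, the same results apply to an agent implemented as one controller per state.

Other restrictions on a player have been studied. Rosenberg, Solan and Vieille (2003) consider a player who remembers every state but observes the opponent's actions imperfectly. Brice et al. (2026) consider teams whose members act simultaneously without shared randomness. Our lower bound holds even with shared randomness, and comes from the division of the history among the members. Wheeler and Narendra (1986) place one learning automaton in each state of an ergodic MDP, with a coordinator who supplies the cumulative reward.

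Our bounds match in their dependence on $T$, but we have not determined the best dependence on $\epsilon$ and $N$. RELAY also assumes that the game is known, and the horizon after which its guarantee takes effect can be very large. An interesting open problem is whether every game needs either no communication or $\Theta(\log T)$ bits, or whether some game needs an intermediate amount.
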